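# Constant Policy Regret in Games with Memory via Lag-Corrected Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic learning allows the players of a repeated game to keep their regret far below $\sqrt T$. We ask whether this remains true when costs have memory, as they do when several controllers act on one dynamical system. We design `OptGD-M`, an uncoupled first-order method that gives every player $\mathcal O(1)$ policy regret in fixed general-sum convex games with smooth, fading memory. The bound is dimension-free and linear in the memory length, which is optimal. The same method guarantees $\tilde{\mathcal O}(\sqrt T)$ against arbitrary opponents. We also determine the price of non-smooth memory. With movement costs $\|x_t-x_{t-1}\|^p$, $p\in[1,2]$, the optimal dimension-free regret in self-play is $\Theta(T^{(2-p)/(2+p)})$. In particular, it is $\Theta(T^{1/3})$ for ordinary switching costs.

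## I. Introduction

Consider $N$ players who interact over rounds $t=1,2,\dots$. In round $t$, player $i$ chooses $x^i_t$ from a convex set $\mathcal X_i$. Its cost $f^i_t(\mathbf x_t)$ depends on the whole history $\mathbf x_t=(x_t,x_{t-1},\dots)$ of joint actions, where $x_s=0$ for $s\le0$. The player then observes the gradient of its own cost with respect to its own actions. The leading example is multi-agent control of a linear system

$$s_{t+1}=As_t+\sum_{l=1}^NB_lu^l_t+w_t. \tag{1}$$

Here $x^l_t$ parameterizes the policy that produces the input $u^l_t$, and past decisions affect everyone's cost through the state $s_t$ [1]–[3].

Let $\mathbf x_t[i\!\to\! y]$ be the history in which all actions of player $i$ in rounds $1,\dots,t$ are replaced by $y$, while the other players' actions are kept. The *policy regret* of player $i$ is

$$\mathcal R^i_T\doteq\sum_{t=1}^Tf^i_t(\mathbf x_t)-\min_{y\in\mathcal X_i}\sum_{t=1}^Tf^i_t\big(\mathbf x_t[i\!\to\! y]\big). \tag{2}$$

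In (1), the benchmark is thus evaluated on the state trajectory that it would itself have produced. Against an adversary, policy regret of order $\sqrt T$ is unavoidable. We are interested in *self-play*, where all players use the same learning rule. The game is general-sum, and we assume neither monotonicity nor strong convexity.

### A. Motivation

Without memory, self-play is much easier than adversarial play. Individual regret in finite games has been reduced from $\mathcal O(T^{1/4})$ [4] to polylogarithmic [5], and recently to a constant [7]–[10]. In convex games, $\mathcal O(\log T)$ is attainable [6]. For general-sum convex games with memory, we know of no guarantee that improves on $\sqrt T$.

There are two obstacles. **First**, the standard reduction from memory to memoryless learning pays for the path length $\sum_t\|x_t-x_{t-1}\|$ [1], [11]. Fast self-play analyses control the sum of *squared* steps, and even a constant bound on that sum allows a path of length $\sqrt T$. The loss is real: optimistic gradient descent suffers $\Omega(\sqrt T)$ policy regret in a scalar game with one step of memory (Sec. VI). **Second**, the full effect of an action depends on what the opponents do *after* it is taken. In (1), it is never completely revealed.

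This leads to our question: *can uncoupled learners achieve horizon-independent policy regret in general-sum games with memory, and for which kinds of memory?*

### B. Contributions

For smooth memory, the answer is positive. We regroup the linearized costs by action, as in [12], [13], and show that the unrevealed part of the gradient can be tracked by one observable vector. The remaining error is a product of two quantities that are square-summable in self-play. We combine this correction with a learner whose squared movement *decreases* in proportion to the regret it is allowed. The result is constant policy regret with optimal dependence on the memory (Theorem 1), including for the system (1) (Corollary 1).

For non-smooth memory, the answer is negative, and we find the exact exponent (Theorem 2). Consequently, an analysis that pays for path length cannot give a dimension-free rate below $T^{1/3}$. We also obtain $\mathcal O(T^{1/3})$ policy regret in finite games whose costs depend arbitrarily on a bounded window of play (Corollary 2).

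Sec. II discusses earlier work and Sec. III states the assumptions. Sec. IV treats smooth memory, Sec. V treats movement costs, and Sec. VI works through an example.

## II. Related Work

Online convex optimization with memory admits $\mathcal O(\sqrt T)$ policy regret for bounded [11] and fading [15] memory, and it underlies non-stochastic control [1]. Multi-agent versions were studied in [2] for a shared objective and in [3] for individual objectives. The latter is the closest model to ours, and its individual regret bounds are $\tilde{\mathcal O}(\sqrt T)$. Logarithmic rates are known under strong convexity [11], [16]. Policy regret in games also appears in [17], where the memory comes from the opponent's reaction to a deviation. In our model it is part of the costs.

Fast rates in games originate in the predictability of the opponents' updates [4], [18]. The logarithmic bound of [6] and the constant bounds of [7]–[10] concern memoryless games. Fujimoto et al. [19] consider a fixed feedback delay and counter it with additional optimism. There, a cost still depends on a single action profile.

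The link between control and delayed feedback appears in [20]. Mhaisen and Iosifidis [12] regroup linear costs into per-action forward costs, so that an optimistic learner need not move slowly. Abdullah et al. [13] extend this to jointly convex costs by linearizing the regret. These works treat a single learner supplied with predictions, and the use of optimism to handle delay is developed in [14]. The first step of our Lemma 1 is the regrouping of [12], [13].

Our update uses Tseng's forward–backward–forward direction [21] and two separate step sizes, as in [22]. Slowing down a learner that is doing well is the principle of cautious optimism [10], [23]. The lower bound adapts the hidden-chain technique of oracle complexity [24], counting distance traveled in place of queries.

## III. Preliminaries

**Notation.** All norms are Euclidean (Frobenius for matrices), except the spectral norm $\|\cdot\|_{\rm op}$. Each $\mathcal X_i$ is compact and convex, contains $0$, and has diameter at most $D$. The projection onto it is $\Pi$. For a sequence $a=(a_t)$ we write $\|a\|_T\doteq(\sum_{t=1}^T\|a_t\|^2)^{1/2}$. We set $\Delta^i_t\doteq\|x^i_t-x^i_{t-1}\|$ for $t\ge2$ and $\Delta^i_t\doteq0$ otherwise. The index $i$ is dropped when one player is considered.

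**Memory.** A history is a sequence $\mathbf x=(x_{(0)},x_{(1)},\dots)$ of joint actions with finitely many nonzero entries. We denote by $\nabla_kf^i_t$ the gradient with respect to $x^i_{(k)}$, the player's own action at lag $k$. The influence of the lags is described by weights $\mu_k\ge0$ that sum to one. The *memory length* is

$$m\doteq\Big(\sum_{k\ge0}\mu_k(k+1)^2\Big)^{1/2},$$

which we assume finite. Note that $m\ge1$ and $\sum_kk\mu_k\le m$. If only lags $0,\dots,d$ matter, then $m\le d+1$.

**Assumption 1.** Each $f^i_t$ is jointly convex and differentiable in any finite collection of player $i$'s own actions, and $\|\nabla_kf^i_t\|\le G\mu_k$ for all $k$.

**Smoothness.** The self-play guarantee also needs the gradients to react smoothly to the play.

**Assumption 2.** There are weights $\alpha_{il}\ge0$ with $\sum_l\alpha_{il}=1$, and numbers $\rho_t\ge0$, such that for all $i,t,k$ and all histories,

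$$\|\nabla_kf^i_t(\mathbf x)-\nabla_kf^i_t(\mathbf y)\|\le L\mu_k\sum_{j\ge0}\sum_{l=1}^N\mu_j\alpha_{il}\|x^l_{(j)}-y^l_{(j)}\|,$$

$$\|\nabla_kf^i_t(\mathbf x)-\nabla_kf^i_{t-1}(\mathbf x)\|\le\mu_k\rho_t\qquad(t\ge2).$$

Thus $L$ is the total influence of all players on one player's gradient. The *drift* of the game is $V_T\doteq\sum_{t=2}^T\rho_t^2$. A *fixed* game has $f^i_t=f^i$ and $V_T=0$.

**Feedback.** Let $\gamma_{t,k}\doteq\nabla_kf_t(\mathbf x_t)$. After round $t$, a player needs only the two vectors

$$g_t\doteq\sum_{k\ge0}\gamma_{t,k},\qquad h_t\doteq\sum_{k\ge0}k\,\gamma_{t,k}.$$

They satisfy $\|g_t\|\le G$ and $\|h_t\|\le mG$.

## IV. Self-Play with Smooth Memory

Fix a time constant $\tau\ge m$. Each player keeps two moving averages, starting from $\bar g_1=\bar h_1=0$:

$$\bar g_{t+1}=\bar g_t+\frac{g_t-\bar g_t}{\tau},\qquad \bar h_{t+1}=\bar h_t+\frac{h_t-\bar h_t}{\tau}. \tag{3}$$

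The first predicts the next gradient. The second estimates the gradient that past actions have yet to reveal. The *lag-corrected gradient* and the *prediction error* are

$$q_t\doteq g_t+\bar h_{t+1}-\bar h_t,\qquad \varepsilon_t\doteq\|g_t-\bar g_t\|+\frac{\|h_t-\bar h_t\|}{\tau}. \tag{4}$$

Since $\|\bar g_t\|\le G$ and $\|\bar h_t\|\le mG$, we have $\|q_t-\bar g_t\|\le\varepsilon_t\le4G$.

The action is an optimistic step from an anchor $z_t\in\mathcal X$, with $z_1=0$:

$$x_t=\Pi\Big(z_t-\frac{\bar g_t}{\lambda_t}\Big),\qquad \lambda_t\doteq\frac1D\Big(16G^2+\frac1\tau\sum_{s<t}\varepsilon_s^2\Big)^{1/2}. \tag{5}$$

The anchor moves against $v_t\doteq\lambda_t(z_t-x_t)+q_t-\bar g_t$ with a smaller step:

$$z_{t+1}=\Pi\Big(z_t-\frac{v_t}{\sigma_t}\Big),\qquad \sigma_t\doteq4\tau\lambda_t+S_t,\qquad S_t\doteq\frac1{4D^2}\sum_{s\le t}\frac{\|v_s\|^2}{\lambda_s}. \tag{6}$$

Unlike the usual adaptive step sizes, $S_t$ contains no square root. The anchor therefore slows down quickly, and we will see that the optimistic step pays for this.

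> **Algorithm 1:** `OptGD-M` (run separately by each player)
>
> **Input:** $G$, $D$, $\tau$. **For** $t=1,2,\dots$:
> 1. Play $x_t$ as in (5).
> 2. Observe $g_t$ and $h_t$.
> 3. Update the averages by (3), and form $q_t,\varepsilon_t$ by (4).
> 4. Update the anchor by (6).

A round takes two projections (lines 1 and 4). The method does not use $L$, $N$, $T$, or the opponents' costs. Its guarantee is as follows.

**Theorem 1.** *Let Assumption 1 hold and let $\tau\ge m$.*

*(a) Suppose Assumption 2 holds and all players run* `OptGD-M` *with the same input. Let $K\doteq1+(LD+\sqrt{\tau V_T})/G$. Then, for every $i$ and $T$,*

$$\mathcal R^i_T\le240\,\tau GDK\ln(10K),\qquad \sum_{t=1}^T(\Delta^i_t)^2\le\frac{32D^2\ln(10K)}{\tau}.$$

*(b) Whatever the other players do, a player who runs* `OptGD-M` *has*

$$\mathcal R^i_T=\mathcal O\Big(GD\big(\tau+\sqrt{\tau T}\big)\sqrt{\ln(e+T/\tau)}\Big).$$

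**Discussion.** The bound has the following features.

<u>*Dependence on the horizon*</u>: In a fixed game $K$ is a constant, and so is the regret. In a drifting game the regret is $\tilde{\mathcal O}(1+\sqrt{V_T})$, without knowledge of $V_T$. Part (b) holds with the same tuning.

<u>*Dependence on the memory*</u>: Take a fixed game, set $\tau=m$, and run the method with $\max\{G,LD\}$ in place of $G$. Then $K\le2$ and

$$\mathcal R^i_T=\mathcal O\big(m(GD+LD^2)\big). \tag{7}$$

The factor $m$ is necessary, even for one player. Let $\mathcal X=[0,D]$, and let the cost be $\phi(x_{t-d})$, where $\phi(x)$ is either $-Gx$ or $-Gx+Gx^2/D$. Then $m=d+1$ and $L=2G/D$. The feedback in rounds $1,\dots,d$ is the same in both cases, so $x_1,\dots,x_d$ have the same law. The two optimality gaps of any $x\in\mathcal X$ add up to

$$G(D-x)+\tfrac GD\big(x-\tfrac D2\big)^2\ge\tfrac{GD}4.$$

Hence, for $T\ge2d$, every learner has expected regret at least $dGD/8$ in one of the two cases.

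The proof of Theorem 1 has two parts. Sec. IV-A reduces policy regret to linear regret on the vectors $q_t$. Sec. IV-B bounds that regret together with the movement, and then combines the players' bounds. The three lemmas concern one player in an arbitrary environment and use only Assumption 1.

### A. Smooth memory is a predictable delay

Fix $T$. For the analysis only, redefine $\gamma_{t,k}\doteq\gamma_{T,k}$ for $t>T$. Let

$$\Phi_t\doteq\sum_{k\ge1}\sum_{j=0}^{k-1}\gamma_{t+j,k},\qquad \Xi_t\doteq\Phi_t-\bar h_t.$$

The vector $\Phi_t$ collects the gradients that belong to actions before round $t$ but arrive in round $t$ or later. We have $\|\Phi_t\|\le mG$ and $\|\Xi_t\|\le2mG$.

**Lemma 1.** $\ \mathcal R_T\le\max_{y\in\mathcal X}\sum_{t=1}^T\langle q_t,x_t-y\rangle+4mGD+\|\Xi\|_T\|\Delta\|_T.$

*Proof.* Let $y$ attain the minimum in (2), and let $F_t\doteq\sum_k\gamma_{t+k,k}$ be the forward gradient of $x_t$. By convexity and regrouping,

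$$\mathcal R_T\le\sum_{t=1}^T\sum_{k=0}^{t-1}\langle\gamma_{t,k},x_{t-k}-y\rangle=\sum_{t=1}^T\sum_{k=0}^{T-t}\langle\gamma_{t+k,k},x_t-y\rangle\le\sum_{t=1}^T\langle F_t,x_t-y\rangle+mGD.$$

The last step adds, for each $k$, at most $k$ terms of magnitude at most $G\mu_kD$.

Next, $\Phi_{t+1}-\Phi_t=\sum_k(\gamma_{t+k,k}-\gamma_{t,k})=F_t-g_t$. By (4), this means $F_t=q_t+\Xi_{t+1}-\Xi_t$. Summation by parts gives

$$\sum_{t=1}^T\langle\Xi_{t+1}-\Xi_t,x_t-y\rangle=\langle\Xi_{T+1},x_T-y\rangle-\langle\Xi_1,x_1-y\rangle-\sum_{t=2}^T\langle\Xi_t,x_t-x_{t-1}\rangle.$$

Since $\Xi_1=\Phi_1$, the two boundary terms total at most $3mGD$. Cauchy–Schwarz bounds the last sum. ∎

We now relate the errors $\varepsilon$ and $\Xi$ to the variation of the feedback. Let $\omega$ be the smallest nonnegative number such that

$$\Big(\sum_{t=2}^T\|\gamma_{t,k}-\gamma_{t-1,k}\|^2\Big)^{1/2}\le\mu_k\,\omega\quad\text{for all }k.$$

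It is at most $2G\sqrt T$. Define

$$\nu\doteq1+\min\Big\{\frac{\sqrt\tau\,\omega}{G},\ 2\sqrt{\frac T\tau}\Big\}. \tag{8}$$

**Lemma 2.** $\ \|\varepsilon\|_T\le2\sqrt\tau\,G\nu\ $ *and* $\ \|\Xi\|_T\le2m\sqrt\tau\,G\nu$.

*Proof.* If the second term attains the minimum in (8), the claims follow from $\varepsilon_t\le4G$ and $\|\Xi_t\|\le2mG$.

Otherwise $\sqrt\tau G\nu=\sqrt\tau G+\tau\omega$. By (3),

$$g_t-\bar g_t=\big(1-\tfrac1\tau\big)^{t-1}g_1+\sum_{s=2}^t\big(1-\tfrac1\tau\big)^{t-s}(g_s-g_{s-1}).$$

The same identity holds for $h$. The geometric sequence has $\ell_2$ norm at most $\sqrt\tau$ and $\ell_1$ norm at most $\tau$. The increments of $g$ and $h$ have $\ell_2$ norms at most $\omega$ and $m\omega$, respectively. Minkowski's inequality then gives

$$\|g-\bar g\|_T\le\sqrt\tau G+\tau\omega,\qquad\|h-\bar h\|_T\le m(\sqrt\tau G+\tau\omega).$$

As $m\le\tau$, this proves the first claim. For the second, write

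$$\Phi_t-h_t=\sum_k\sum_{j<k}(\gamma_{t+j,k}-\gamma_{t,k}).$$

The $(k,j)$ term is a sum of $j$ shifted increments, and increments vanish after round $T$. Its $\|\cdot\|_T$ norm is therefore at most $j\mu_k\omega$. Hence $\|\Phi-h\|_T\le m^2\omega/2\le m\tau\omega$. Adding $\|h-\bar h\|_T$ completes the proof. ∎

### B. Low regret needs little squared movement

**Lemma 3.** *Let $\theta\doteq\lambda_{T+1}/\lambda_1$. For every $y\in\mathcal X$,*

$$\sum_{t=1}^T\langle q_t,x_t-y\rangle\le16\,\tau GD\,\theta,\qquad\|\Delta\|_T^2\le\frac{16D^2\ln(e\theta)}{\tau}.$$

*Proof.* From (5) and $\varepsilon_t\le4G$, we have $\lambda_1=4G/D$ and

$$\lambda_{t+1}^2-\lambda_t^2=\frac{\varepsilon_t^2}{\tau D^2}\le\frac{\lambda_1^2}{\tau}. \tag{9}$$

In particular, $\lambda_{t+1}\le\sqrt2\lambda_t$ and $\lambda_{t+1}-\lambda_t\le\lambda_1/(2\tau)$.

*Regret.* The optimality condition of the projection in (5) is

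$$\langle\bar g_t,x_t-y\rangle\le\lambda_t\langle z_t-x_t,x_t-y\rangle.$$

Put $e_t=q_t-\bar g_t$, so that $z_t-x_t=(v_t-e_t)/\lambda_t$. Then

$$\langle q_t,x_t-y\rangle\le\langle v_t,x_t-y\rangle=\langle v_t,z_t-y\rangle-\frac{\langle v_t,v_t-e_t\rangle}{\lambda_t}\le\langle v_t,z_t-y\rangle-\frac{\|v_t\|^2}{2\lambda_t}+\frac{\varepsilon_t^2}{2\lambda_t}. \tag{10}$$

Non-expansiveness of the projection in (6) gives

$$\langle v_t,z_t-y\rangle\le\frac{\sigma_t}2\big(\|z_t-y\|^2-\|z_{t+1}-y\|^2\big)+\frac{\|v_t\|^2}{2\sigma_t}.$$

Let $W=\sum_{t\le T}\|v_t\|^2/\lambda_t$. Since $\sigma_t$ is non-decreasing and $\sigma_t\ge4\lambda_t$,

$$\sum_{t=1}^T\langle v_t,z_t-y\rangle\le\frac{\sigma_TD^2}2+\frac W8=2\tau D^2\lambda_T+\frac W4.$$

The negative terms in (10) sum to $-W/2$ and absorb $W/4$. By (9), the last terms in (10) sum to

$$\frac{\tau D^2}2\sum_{t=1}^T\frac{\lambda_{t+1}+\lambda_t}{\lambda_t}(\lambda_{t+1}-\lambda_t)\le2\tau D^2\lambda_{T+1}.$$

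The total is at most $4\tau D^2\lambda_{T+1}=16\tau GD\theta$.

*Movement.* By (3), (5) and (6), $\Delta_{t+1}\le a_t+b_t+c_t$, where

$$a_t=\frac{\|v_t\|}{\sigma_t},\qquad b_t=\frac{\varepsilon_t}{\tau\lambda_{t+1}},\qquad c_t=G\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big).$$

Split the rounds into at most $1+\log_2\theta$ groups, in each of which $\lambda_t\in[\lambda,2\lambda)$ for some $\lambda$. Within one group,

$$\sum_ta_t^2=\sum_t\frac{4D^2\lambda_t(S_t-S_{t-1})}{(4\tau\lambda_t+S_t)^2}\le8D^2\lambda\int_0^\infty\frac{ds}{(4\tau\lambda+s)^2}=\frac{2D^2}\tau.$$

By (9) and $1-x\le\ln(1/x)$,

$$\sum_{t\le T}b_t^2=\frac{D^2}\tau\sum_{t\le T}\Big(1-\frac{\lambda_t^2}{\lambda_{t+1}^2}\Big)\le\frac{2D^2\ln\theta}\tau.$$

Finally, $\sum_tc_t\le D/4$ and $c_t\le D/(8\tau)$, so $\sum_tc_t^2\le D^2/(32\tau)$. Therefore

$$\|\Delta\|_T^2\le\frac{3D^2}\tau\Big(2+2\log_2\theta+2\ln\theta+\frac1{32}\Big)\le\frac{16D^2\ln(e\theta)}\tau.\qquad∎$$

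A player's squared movement thus grows only logarithmically with its prediction errors. In self-play those errors are in turn controlled by the movements, which closes the argument.

*Proof of Theorem 1.* Lemma 2 gives

$$\theta^2=1+\frac{\|\varepsilon\|_T^2}{16\tau G^2}\le1+\frac{\nu^2}4\le\frac54\nu^2.$$

Hence $16\theta\le18\nu$ and $e\theta\le4\nu$. Combining the three lemmas, every player $i$ who runs the method satisfies

$$\|\Delta^i\|_T\le4D\sqrt{\frac{\ln(4\nu_i)}\tau},\qquad\mathcal R^i_T\le30\,\tau GD\,\nu_i\sqrt{\ln(4\nu_i)}. \tag{11}$$

The three terms of Lemma 1 contribute $18$, $4$ and $8$ to the constant $30$. Part (b) follows from $\nu_i\le1+2\sqrt{T/\tau}$.

For (a), note that $x_1=0$. Assumption 2 therefore gives

$$\|\gamma^i_{t,k}-\gamma^i_{t-1,k}\|\le\mu_k\Big(\rho_t+L\sum_{j,l}\mu_j\alpha_{il}\Delta^l_{t-j}\Big).$$

By Minkowski's inequality,

$$\omega_i\le\sqrt{V_T}+L\max_l\|\Delta^l\|_T. \tag{12}$$

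Let $\nu=\max_i\nu_i$. From (8), (11) and (12),

$$\nu\le1+\frac{\sqrt{\tau V_T}}G+\frac{4LD}G\sqrt{\ln(4\nu)}\le4K\sqrt{\ln(4\nu)}.$$

Squaring and using $\ln(4\nu)\le4\nu/e$ yields $\nu\le24K^2$. Thus $\ln(4\nu)\le2\ln(10K)$, and

$$\nu\sqrt{\ln(4\nu)}\le4K\ln(4\nu)\le8K\ln(10K).$$

Substituting into (11) proves both bounds. ∎

### C. Stable linear dynamics give smooth memory

Consider (1) with $\|A^k\|_{\rm op}\le\kappa(1-\delta)^k$ for some $\delta\in(0,1]$, and $\|B_l\|_{\rm op}\le b$. Player $l$ chooses a matrix $M^l_t\in\mathcal X_l$ and applies $u^l_t=M^l_t\varphi^l_t$. The process $(w_t,\varphi^1_t,\dots,\varphi^N_t)_{t\in\mathbb Z}$ is exogenous, stationary and bounded, with $\|\varphi^l_t\|\le1$. Taking $\varphi^l_t$ to be a scaled stack of past disturbances gives the disturbance-action policies of [1].

The stage cost $c^i(s,u^i)$ is convex. On a ball containing all reachable state–input pairs, its gradient is bounded by $G_c$ and is $\beta$-Lipschitz. Regret and feedback refer to the expected stage cost, in analogy with the expected payoffs used in [4]–[10]. If $w_t$ and $\varphi_t^l$ are deterministic constants, player $i$ can compute this feedback from the observed state, its own cost, and $(A,B_i)$.

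**Corollary 1.** *Let $a=1+\kappa b/\delta$, and let the system start in its uncontrolled stationary state. If all players run* `OptGD-M` *with $\tau=3/\delta$ and $G=\max\{aG_c,\,a^2\beta ND\}$, then for all $i$ and $T$,*

$$\mathcal R^i_T=\mathcal O\Big(\frac{aG_cD+a^2\beta ND^2}{\delta}\Big).$$

*From any other bounded initial state, the regret is still bounded uniformly in $T$.*

*Proof.* With $M_s=0$ for $s\le0$,

$$s_t=\sum_{k\ge1}A^{k-1}\Big(w_{t-k}+\sum_lB_lM^l_{t-k}\varphi^l_{t-k}\Big).$$

The iterates are deterministic. By stationarity, the expected cost is a fixed function of their history. It is convex because $(s_t,u^i_t)$ is affine in that history.

Set $a_0=1$ and $a_k=\kappa b(1-\delta)^{k-1}$ for $k\ge1$. These numbers sum to $a$, and $(s_t,u^i_t)$ is $a_k$-Lipschitz in each $M^l_{t-k}$. By the chain rule, both assumptions hold with $\mu_k=a_k/a$, $\alpha_{il}=1/N$, gradient bound $aG_c$, and $L=a^2\beta N$.

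The law $\mu$ mixes a point mass at $0$ with a geometric law whose second moment is at most $2/\delta^2$. Hence $m\le1+\sqrt2/\delta\le\tau$, and Theorem 1(a) applies with $K\le2$.

A different initial state perturbs $s_t$ by a geometrically decaying term. Then $\rho_t$ also decays geometrically, and $\sup_TV_T<\infty$. ∎

## V. Self-Play with Movement Costs

We now add a charge for changing actions. For $p\in[1,2]$, let

$$\mathcal R^{i,p}_T\doteq\mathcal R^i_T+\sum_{t=2}^T(\Delta^i_t)^p,\qquad \chi\doteq\frac{2-p}{2+p}.$$

This is the policy regret when each player also pays for its movement, since a fixed action pays nothing. For $p<2$ the added cost is not smooth.

**Theorem 2.** *(a) In a fixed game satisfying Assumptions 1 and 2, let all players run* `OptGD-M` *on the costs $f^i$ with $\tau=\max\{m,T^\chi\}$. Then $\mathcal R^{i,p}_T=\mathcal O(T^\chi)$ for every $i$, with a constant depending only on $G,L,D,m$.*

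*(b) For every $T$ there is a family of fixed two-player games with $\mu_0=1$, $G=1$, $L=5$, $D=\sqrt2$ and dimension at most $65T^3$ per player, with the following property. For any randomized learning rules, some game in the family has*

$$\max_i\mathbb E\,\mathcal R^{i,p}_T\ge T^\chi/256.$$

*This holds even if the players are centrally coordinated and observe both functions $f^1(\cdot,x^2_t)$ and $f^2(x^1_t,\cdot)$ after each round.*

**Discussion.** The optimal exponent falls from $1/3$ at $p=1$ to $0$ at $p=2$. The case $p=1$ is the quantity bounded by the standard reduction for memory [11]. That reduction therefore cannot give Theorem 1, whichever memoryless learner it uses.

Part (a) is immediate. By Hölder's inequality and Theorem 1(a),

$$\mathcal R^{i,p}_T\le\mathcal R^i_T+T^{1-p/2}\|\Delta^i\|_T^p=\mathcal O\big(\tau+T^{1-p/2}\tau^{-p/2}\big)=\mathcal O(T^\chi).$$

### A. A hidden chain forces a long path

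In the hard game, each player has a zero-cost action, but its coordinates can only be discovered one at a time.

*Proof of Theorem 2(b).* Let $J=\lceil T^{1-\chi}\rceil\le T$, $r=1/(4\sqrt J)$ and $n=65J^2T$. Each player's set is $\{x\in\mathbb R^n:x\ge0,\ \|x\|\le1\}$.

*The game.* There are $2J$ links. Player 1 owns the odd links and player 2 the even links. Link $j$ is placed at a coordinate $\pi_j$ of its owner, drawn uniformly without replacement and independently for the two players. Write $y_j$ for the value of that coordinate. Let

$$\phi(y)=\tfrac12(4r-y)_+^2,\qquad\psi(y)=\min\{1,(y-2r)_+/r\},$$

and, with the convention $\psi(y_0)=1$,

$$f^i=\sum_{j\text{ owned by }i}\psi(y_{j-1})\,\phi(y_j).$$

The gate $\psi(y_{j-1})$ does not depend on player $i$'s action, so $f^i$ is convex in that action. Since $|\phi'|\le4r$ on $[0,1]$, the gradient has norm at most $4r\sqrt J=1$. It is $1$-Lipschitz in the player's own action and $4$-Lipschitz in the opponent's. Thus the assumptions hold with $L=5$.

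Putting $4r$ on each of one's own links is feasible and costs zero against every opponent action. Hence $\mathcal R^i_T$ equals the player's total cost, which is nonnegative.

*Links are found in order.* Fix the learners' random seed. Let $t_j$ be the first round $t\le T$ with $y_j>2r$, or $\infty$ if there is none. Let $\mathcal E$ be the event that, for every $j\ge2$,

$$y_j\le r\quad\text{in all rounds }t\le\min\{t_{j-1},T\}.$$

For each $j\ge2$, run the learners on the truncated game that keeps only the terms $1,\dots,j-1$. Let $\mathcal B_j$ be the event that coordinate $\pi_j$ of the owner of link $j$ exceeds $r$ at some round of this run. The run depends only on $\pi_1,\dots,\pi_{j-1}$, and an action has at most $1/r^2=16J$ coordinates above $r$. Therefore

$$\Pr\Big[\bigcup_j\mathcal B_j\Big]\le2J\cdot\frac{16JT}{n-J}\le\frac12.$$

We show by induction on $t$ that $\mathcal E$ holds if no $\mathcal B_j$ occurs. Suppose its conditions hold before round $t$, and take $j$ with $t\le t_{j-1}$. Before round $t$, we have $y_{j-1}\le2r$ by definition and $y_j\le r$ by hypothesis. So $t\le t_j$, and repeating the argument shows that all later links were also at most $r$.

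Consequently, the gates of the terms $j,\dots,2J$ were zero before round $t$. All feedback so far agrees with that of the truncated game, and so does the action in round $t$. Since $\mathcal B_j$ does not occur, $y_j\le r$ in round $t$. This proves $\Pr[\mathcal E]\ge1/2$.

*The players either pay or travel.* Assume $\mathcal E$, and suppose first that $t_{2J}=\infty$. In every round, some link is then at most $3r$. The first such link has gate $1$ and costs at least $r^2/2$. Hence

$$\mathcal R^1_T+\mathcal R^2_T\ge\frac T{32J}\ge\frac{T^\chi}{64}.$$

Otherwise, $\mathcal E$ implies $t_1<\dots<t_{2J}\le T$. For each $j\ge2$, the owner of link $j$ moves at least $r$ between rounds $t_{j-1}$ and $t_j$. The players' combined path length is thus at least $(2J-1)r\ge\sqrt J/4$. By Hölder's inequality,

$$\sum_{i,t}(\Delta^i_t)^p\ge(2T)^{1-p}\big(\sqrt J/4\big)^p\ge\frac{T^{1-p+p(1-\chi)/2}}{32}=\frac{T^\chi}{32}.$$

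It follows that $\mathbb E[\mathcal R^{1,p}_T+\mathcal R^{2,p}_T]\ge T^\chi/128$, where the expectation covers both the placement and the seed. Some placement and some player attain at least half of this. ∎

### B. Finite games with arbitrary bounded memory

Now let each player have $n$ actions, with a fixed cost in $[0,1]$ that is an arbitrary function of the last $d+1$ action profiles. Profiles before round 1 are taken equal to the first one.

Each player runs `OptGD-M` on its simplex, with the uniform distribution as origin and $h_t=0$. Its feedback $g^i_t(a)$ is the expected cost of having played $a$ throughout the window against the opponents' actions. Actions are sampled lazily, in the spirit of [25]: using private randomness, the player draws $a^i_t\sim x^i_t$ by maximal coupling with $a^i_{t-1}$.

**Corollary 2.** *Let $T\ge nN^2$, $G=nN(d+1)$, $D=\sqrt2$ and $\tau=(T/(nN^2))^{1/3}$. Then each player's expected total cost exceeds that of any fixed action by $\mathcal O\big((d+1)(n^2NT)^{1/3}\big)$.*

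*Proof.* The mixed strategies are deterministic, so the players' action sequences are independent. Player $l$ switches in round $t$ with probability $\frac12\|x^l_t-x^l_{t-1}\|_1\le\frac{\sqrt n}2\Delta^l_t$.

If no opponent switches in rounds $t-d,\dots,t$, their windows at $t-1$ and $t$ coincide. Hence

$$\|g^i_t-g^i_{t-1}\|\le\frac n2\sum_l\sum_{j=0}^d\Delta^l_{t-j}.$$

For the linear costs $\langle g^i_t,\cdot\rangle$, with $\mu_0=1$, this gives (12) with $V_T=0$ and $L=nN(d+1)/2$. The proof of Theorem 1(a) uses Assumption 2 only through (12), so its conclusions hold with $K\le2$.

A player's window is constant unless it switched in one of the last $d$ rounds. Its expected total cost is therefore at most $\sum_t\langle g^i_t,x^i_t\rangle+\frac{d\sqrt n}2\sum_t\Delta^i_t$. The regret is $\mathcal O(\tau G+d\sqrt{nT/\tau})$, and substituting $\tau$ gives the claim. ∎

## VI. Analytical Example

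We finally show that ordinary optimism fails even for smooth memory. Two players choose $x_t,y_t\in[-3,3]$ and pay

$$f^1=\epsilon(x_t-1)y_t-y_t(x_t-x_{t-1}),\qquad f^2=-\epsilon(x_t-1)y_t,$$

where $0<\epsilon\le1$. Assumptions 1 and 2 hold with absolute constants. So `OptGD-M` has $\mathcal O(1)$ policy regret, uniformly in $\epsilon$.

Suppose instead that both players start at $0$ and use optimistic gradient descent, $x_{t+1}=\Pi(x_t-\eta(2g_t-g_{t-1}))$, with $g_0=0$ and a fixed $\eta>0$. The memory term cancels in $g_t$, so this method does not see it.

For large $T$, set $\vartheta=T^{-1/2}$ and $\epsilon=\vartheta/\eta$. Write $\zeta_t=(x_t-1)+\mathrm iy_t$ for $t\ge1$, and $\zeta_0=0$. Without projections, the updates read $\zeta_{t+1}=\zeta_t+\mathrm i\vartheta(2\zeta_t-\zeta_{t-1})$. With $s=\sqrt{1-4\vartheta^2}$, the solution is

$$\zeta_t=-\frac{\xi_+^t-\xi_-^t}{s},\qquad\xi_\pm=\frac{1\pm s}2+\mathrm i\vartheta,\qquad|\xi_\pm|^2=\frac{1\pm s}2.$$

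Thus $|\zeta_t|\le2$, and the projections are indeed inactive. Moreover,

$$1-\tfrac2T\le|\xi_+|^2\le1,\qquad|\xi_-|^2\le\tfrac2T,\qquad|1-\xi_+^2|\ge\vartheta.$$

Summing geometric series over $t\le T$ gives $\sum_t|\zeta_t|^2=\Theta(T)$ and $|\sum_t\zeta_t^2|=\mathcal O(\sqrt T)$. Taking real and imaginary parts,

$$\sum_ty_t^2=\Theta(T),\qquad\Big|\sum_t(x_t-1)y_t\Big|=\mathcal O(\sqrt T).$$

The update also gives $x_t-x_{t-1}=-\vartheta y_t+\mathcal O(\vartheta^2)$. Player 1 therefore pays

$$\vartheta\sum_ty_t^2+\mathcal O(1+1/\eta)=\Theta(\sqrt T),$$

whereas the fixed action $1$ pays zero. The play circles the equilibrium about $\sqrt T$ times, and the memory term charges player 1 on every revolution.

## VII. Conclusion

We determined the optimal dimension-free rates of self-play in general-sum convex games for two kinds of memory. Smooth, fading memory permits constant policy regret, linear in the memory length. Movement costs of order $p$ lead to $\Theta(T^{(2-p)/(2+p)})$.

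The constant bound relies on exact gradients, and our tuning for $p<2$ uses the horizon. The lower bound needs a dimension polynomial in $T$. Whether $T^{1/3}$ can be improved in fixed dimension, and in particular for finite games, remains open.
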